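# Markovian Approximation of Linear Machines on Individual Sequences: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—On every individual sequence, the best $k$th-order Markovian predictor has an error rate within $O(k^{-1/2})$ of that of any given finite-state machine. We determine how far this extends to linear state-space machines with a finite input alphabet, a scalar output, and spectral radius at most one, under losses of bounded variation. The excess loss of the Markovian strategy always tends to zero, and it is $O(k^{-1/4})$ when the coefficients are rational. The exponent $1/4$ cannot be improved. If a rational state matrix has an eigenvalue on the unit circle that is not a root of unity, some rational machine with this matrix has excess of exact order $k^{-1/4}$ in prediction with side information. Otherwise, every rational machine with this matrix has excess $O(k^{-1/2}\log k)$. For binary prediction without side information, one fixed rational machine has excess of order at least $(k\log k)^{-1/4}$. The sequences in the lower bounds depend on $k$.**

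***Index Terms*—Individual sequences, sequential decision, Markovian machines, linear dynamical systems, universal prediction, lower bounds.**

## I. Introduction

A sequential decision maker observes letters $x_1,x_2,\ldots$ from a finite alphabet, chooses a strategy $b_t$ before seeing $x_t$, and is judged by the time-average of a loss $l(b_t,x_t)$. No statistical model is assumed. A basic question is how much is lost if $b_t$ may depend only on the last $k$ letters, rather than on a state that summarizes the whole past.

For a finite-state machine (FSM) with $M$ states, and for the fraction of errors in binary prediction, Feder, Merhav, and Gutman [6] bounded the difference by

$$\sqrt{\frac{\ln M}{2(k+1)}}. \tag{1}$$

Merhav and Feder [10, Theorems 2 and 4] extended this to general losses and to randomized machines. In [10, Section V] they proposed the linear system

$$s_{t+1}=As_t+Bx_t,\qquad b_t=Cs_t \tag{2}$$

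as the continuous counterpart of an FSM, but analyzed only the case in which $b_t$ already depends on finitely many past letters. This leaves open whether their comparison theorem holds for (2), and at what rate. We keep the alphabet finite, as in that theorem. The main example is (2) combined with the step loss [10, eq. (15)], that is, a recursive linear filter followed by a hard decision.

Later work has found the square root in (1) to be quite robust. Sharan, Kakade, Liang, and Valiant [12] showed that its order is correct for hidden Markov sources with sufficiently many states. Cifuentes, Figueira, Bendersky, and Moroni [4], whose work is closest to ours, extended the comparison to quantum automata and counter automata. For the latter, $\ln M$ is replaced by $O(\ln k)$. They also showed that the comparison fails for pushdown automata. For linear systems, finite windows have been studied under Gaussian noise, where suitable nondegeneracy conditions give geometric convergence [9], [13], and squared-error regret bounds are known for marginally stable systems [7]. These results do not cover hard decisions on arbitrary sequences. The state-counting argument of [4] does not apply directly either, because the next $k$ decisions of (2) may compare the present state with exponentially many hyperplanes.

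We show that the correct exponent for rational linear machines with spectral radius at most one is $1/4$. Informally, such a machine can be worth $\ln M\approx\sqrt k$ in (1), and no more. Section II gives the upper bound for losses of bounded variation. Section III gives a matching lower bound and identifies the rational matrices for which it occurs. A rotation of the plane already suffices. That example uses side information, which Section IV removes at the price of a factor $(\ln k)^{1/4}$. For arbitrary real coefficients we prove convergence, but no rate.

Several tools are borrowed. The separation of a coarse location from a local sign pattern follows the idea of Buzzi's proof that piecewise isometries have zero entropy [2]. Chaining was applied to individual-sequence prediction by Cesa-Bianchi and Lugosi [3]. Repeating each query of a binary search with noisy answers is the device behind the lower bound of Ben-David, Pál, and Shalev-Shwartz [1]. What determines the exponent here is the time that a linear machine needs to pass from one query to the next.

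## II. Linear Machines

Let $\mathcal X$ be a finite set of real vectors. A *linear machine* $E=(A,B,C,s_1)$ of dimension $d$ produces states $s_t\in\mathbb R^d$ and strategies $b_t\in\mathbb R$ according to (2), in exact arithmetic. It is *rational* if $A,B,C,s_1$ and the letters have rational entries. It has *height at most* $H$ if the entries of $A$, $C$, and the vectors $Bx$, $x\in\mathcal X$, are rationals of absolute value at most $H$ with a common denominator at most $H$. The height places no restriction on $s_1$.

For $\boldsymbol x^n=(x_1,\ldots,x_n)$, put

$$u(\boldsymbol x^n;E)=\frac1n\sum_{t=1}^n l(b_t,x_t),\qquad u(\boldsymbol x^n;\mathcal M_k)=\inf_f\frac1n\sum_{t=k+1}^n l\big(f(x_{t-k},\ldots,x_{t-1}),x_t\big).$$

The infimum is over all $f:\mathcal X^k\to\mathbb R$. Thus the Markovian strategy may be nonlinear and is chosen in hindsight. We study

$$G_k(E)=\sup_{\boldsymbol x}\ \limsup_{n\to\infty}\ \big[u(\boldsymbol x^n;\mathcal M_k)-u(\boldsymbol x^n;E)\big], \tag{3}$$

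which is nonincreasing in $k$, under two assumptions.

*Assumption S:* All eigenvalues of $A$ lie in the closed unit disc.

*Assumption V:* There are a positive measure $\mu$ on $\mathbb R$ of finite mass $V$, and a measurable function $\psi$ with $|\psi|\le1$, such that

$$l(b,x)=l_0(x)+\int 1\{b\ge\tau\}\,\psi(\tau,x)\,\mu(d\tau). \tag{4}$$

Assumption V holds whenever each $l(\cdot,x)$ is right-continuous and of bounded variation. In particular, it holds with $V=1$ for the *prediction loss* of a bit $y$,

$$l(b,y)=\big|y-1\{b\ge0\}\big|. \tag{5}$$

Assumption S allows Jordan blocks on the unit circle, and hence unbounded states. Below, $c$ denotes positive absolute constants that may change from line to line.

*Theorem 1:* Under Assumptions S and V:

a) $G_k(E)\to0$ as $k\to\infty$.

b) If $E$ has height at most $H$, then for every $k\ge1$,

$$G_k(E)\le c\,V d\left(\frac{\ln(2dH)}{k}\right)^{1/4}. \tag{6}$$

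Since Markovian machines are FSMs, part a) shows that the finite-state bound $u_\infty(\boldsymbol x)$ of [10] is also a lower bound on $\limsup_n u(\boldsymbol x^n;E)$.

Assumption S cannot be dropped. Let $s_{t+1}=2s_t-x_t$, where $\boldsymbol x$ is the binary expansion of a normal number $s_1\in(0,1)$. The rule $1\{s_t\ge1/2\}$ never errs, whereas every Markovian predictor has error rate $1/2$.

The proof uses three lemmas. The first is a rounding argument of a kind familiar from linear programming [11]. For an input word $a_0,\ldots,a_{w-2}$, define the affine functions

$$F_i(s,\tau)=CA^is-\tau+\sum_{r<i}CA^{i-1-r}Ba_r,\qquad 0\le i<w.$$

*Lemma 1:* There is a nonincreasing function $\Delta(w)\in(0,1]$ with the following property. For every input word, any collection of the $F_i$ that satisfy $|F_i|\le\Delta(w)$ at a common point has a common zero. If $E$ has height at most $H$, one may take

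$$\Delta(w)=(2dH)^{-6dw}.$$

*Proof:* For each $w$ there are finitely many collections. If a collection has no common zero, its range is an affine subspace that misses the origin, and so has positive distance from it. This proves the first claim.

For the second, let $q\le H$ be the common denominator. The functions $q^wF_i$ have integer coefficients, and the coefficients of their linear parts are bounded by $\Gamma=(dH^2)^w$. Choose a maximal subcollection with independent linear parts. It has $r\le d+1$ members and a common zero.

Let $F_i$ be any other member of the collection. Cramer's rule gives integers $\lambda\ne0$ and $\lambda_j$, of absolute value at most $r!\,\Gamma^r$, such that

$$q^w\Big(\lambda F_i-\sum_j\lambda_jF_j\Big)$$

is an integer constant, the sum being over the subcollection. Evaluation at the given point bounds its absolute value by

$$(d+2)!\,\Gamma^{d+1}H^w\Delta(w)\le(2d)^{4d}d^{2dw}H^{5dw}\Delta(w)<1.$$

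The constant is therefore zero, and $F_i$ vanishes wherever the subcollection does. □

*Lemma 2:* Let $\mathcal F\subset\{0,1\}^r$ have VC dimension at most $d+1$, where $r\le w$. Let $D_1,\ldots,D_r$ be martingale differences bounded by one. Let $\alpha_i,\gamma_i\in\{0,1\}$ be predictable, with $\alpha_i+\gamma_i\le1$. Then

$$Z=\max_{f\in\mathcal F}\sum_iD_i(\alpha_i+\gamma_if_i)$$

satisfies $\mathbb E\exp(Z/\sqrt w)\le\exp(c\sqrt d)$.

*Proof:* By Azuma's inequality, the sum has sub-Gaussian increments with respect to $\|f-f'\|_2$. We use two standard facts.

First, $\mathcal F$ is covered by $(2/\epsilon)^{cd}$ balls of radius $\epsilon\sqrt r$, for $0<\epsilon<1$ [14, Theorem 8.3.18].

Second, with probability at least $1-2e^{-v^2}$, the oscillation of a process with sub-Gaussian increments is at most

$$c\left(\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+v\,\mathrm{diam}\,\mathcal F\right),$$

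where $\mathcal N$ is the covering number [14, Theorem 8.1.6].

Applying Azuma's inequality also to one fixed $f$, we get

$$\Pr\{Z>c\sqrt w(\sqrt d+v)\}\le3e^{-v^2},\qquad v\ge0.$$

Integration of this tail proves the lemma. □

Now let $K=k+1$. Let $\Omega\ge1$ bound the absolute values of the forced responses

$$o_j=\sum_{i<j}CA^{j-1-i}BX_i,\qquad 1\le j\le K,$$

over all words $X_1,\ldots,X_K$. Write $\operatorname{clip}$ for truncation to $[-\Omega-2,\Omega+2]$.

*Lemma 3:* Let Assumption V hold. Partition $\{1,\ldots,K\}$ into consecutive intervals $I_0,I_1,\ldots,I_p$, where $I_0$ may be empty and $|I_i|\le w$ for $i\ge1$. For $j\in I_i$, $i\ge1$, put $\delta_j=\Delta(|I_i|)/2$.

Suppose that for each $\tau$ there is a set $\mathcal G_\tau\subset\mathbb R^K$ of at most $Q$ vectors such that, for every reachable state $s$, some $g\in\mathcal G_\tau$ satisfies

$$\big|g_j-\operatorname{clip}(CA^{j-1}s-\tau)\big|\le\delta_j,\qquad j\notin I_0. \tag{7}$$

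Then

$$G_k(E)\le\frac{2V}{K}\Big[|I_0|+\sqrt w\,\big(\ln Q+cp\sqrt d\big)\Big]. \tag{8}$$

*Proof:* Fix $\boldsymbol x$. Let $T$ be uniform on $\{k+1,\ldots,n-k\}$, and set

$$X_j=x_{T+j-1},\qquad \bar l_j(b)=\mathbb E\big[l(b,X_j)\mid X^{j-1}\big].$$

A function of $X^{j-1}$ is a Markovian strategy of order at most $k$, and the loss is bounded. Hence, as $n\to\infty$,

$$u(\boldsymbol x^n;\mathcal M_k)\le\mathbb E\inf_b\bar l_j(b)+o(1)\le\mathbb E\,\bar l_j(b_{T+j-1})+o(1).$$

Also $u(\boldsymbol x^n;E)=\mathbb E\,l(b_{T+j-1},X_j)+o(1)$. Subtract, sum over $j$, and use (4) to obtain

$$K\big[u(\boldsymbol x^n;\mathcal M_k)-u(\boldsymbol x^n;E)\big]\le2\int\mathbb E\sum_{j=1}^KD_j1\{\xi_j\ge0\}\,\mu(d\tau)+o(1), \tag{9}$$

where

$$\xi_j=CA^{j-1}s_T-\tau+o_j,\qquad D_j=\tfrac12\Big(\mathbb E\big[\psi(\tau,X_j)\mid X^{j-1}\big]-\psi(\tau,X_j)\Big).$$

The $D_j$ are martingale differences, bounded by one, for the filtration of the letters alone.

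Fix $\tau$, choose $g$ satisfying (7) for $s=s_T$, and put $\hat\xi_j=g_j+o_j$. Call $j\notin I_0$ *doubtful* if $|\hat\xi_j|\le\delta_j$. If truncation takes place in (7), then $j$ is not doubtful and $\xi_j,\hat\xi_j$ have the same sign. Otherwise $|\xi_j-\hat\xi_j|\le\delta_j$. Thus $\hat\xi_j$ gives the correct sign at every step that is not doubtful, and $|\xi_j|\le2\delta_j$ at the doubtful steps.

Consider an interval $I_i$, $i\ge1$, with first index $j_1$, and let $s$ be the state at that step. We have $\xi_{j_1+r}=F_r(s,\tau)$. By Lemma 1, the functions belonging to the doubtful steps have a common zero $(s',\tau')$. At those steps, subtraction removes the input term:

$$\xi_{j_1+r}=CA^r(s-s')-(\tau-\tau').$$

Their decisions therefore agree with a member of the fixed class

$$\mathcal F_i=\Big\{\big(1\{CA^{j-j_1}v\ge\zeta\}\big)_{j\in I_i}:\ v\in\mathbb R^d,\ \zeta\in\mathbb R\Big\},$$

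which has VC dimension at most $d+1$. It follows that

$$\sum_jD_j1\{\xi_j\ge0\}\le|I_0|+\max_{g\in\mathcal G_\tau}\sum_{i=1}^pZ_i(g),$$

where

$$Z_i(g)=\max_{f\in\mathcal F_i}\sum_{j\in I_i}D_j\Big(1\{\hat\xi_j>\delta_j\}+1\{|\hat\xi_j|\le\delta_j\}f_j\Big).$$

For fixed $g$, both indicators are predictable. Applying Lemma 2 conditionally to the successive intervals gives

$$\mathbb E\exp\Big(\sum_iZ_i(g)/\sqrt w\Big)\le e^{cp\sqrt d}.$$

Summation over $g$ and Jensen's inequality bound the expected maximum by $\sqrt w(\ln Q+cp\sqrt d)$. Substitution in (9) proves (8). □

*Proof of Theorem 1:* In Schur form, $A$ is a diagonal contraction plus a strictly triangular matrix. Every product containing $d$ strictly triangular factors vanishes, so

$$\|A^j\|\le(1+j\|A\|_F)^{d-1}.$$

Thus $\Omega$ can be taken polynomial in $K$. In case b), we can take $\Omega=(2KdH)^{d+1}$.

Let $I_0$ be empty and let the other intervals have length $w$, except possibly the last. Put $\delta=\Delta(w)/2$. Form $\mathcal G_\tau$ by rounding each $\operatorname{clip}(CA^{j-1}s-\tau)$ down to a multiple of $\delta$. The resulting vector is determined by at most $K(2(\Omega+2)/\delta+1)$ affine inequalities in $s$. Since $r$ affine inequalities in $\mathbb R^d$ have at most $(r+1)^d$ truth patterns, $Q\le(8K\Omega/\delta)^d$. Lemma 3 yields

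$$G_k(E)\le cV\,\frac{\sqrt w}{K}\left[d\ln\frac{16K\Omega}{\Delta(w)}+\sqrt d\left\lceil\frac Kw\right\rceil\right]. \tag{10}$$

Letting $K\to\infty$ and then $w\to\infty$ gives $\limsup_kG_k(E)\le0$. On almost every i.i.d. sequence, no Markovian strategy is asymptotically better than the best constant, so $G_k(E)$ can be negative only when $E$ is itself suboptimal. Since only an advantage of $E$ is of interest, a negative value in (3) is read as zero throughout. This proves a).

For b), put $L=\ln(2dH)$. Since $G_k(E)\le V$, we may assume $d^4L\le K$. Take $w=\lceil d^{-1}\sqrt{K/L}\,\rceil$. Then (10) is at most

$$cV\left[\frac{d^2Lw^{3/2}}{K}+\frac{d^2\sqrt w\,\ln K}{K}+\sqrt{\frac dw}\,\right].$$

The first and third terms in brackets are at most $cd(L/K)^{1/4}$. Since $d\le cK^{1/4}$, the second is at most $cdK^{-5/8}\ln K$. This proves (6). □

## III. The Role of Irrational Rotations

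The last proof pays for locating the state to about $w$ digits, and then for $k/w$ local sign patterns. We now show that the balance $w\approx\sqrt k$ is inherent in the problem. In *prediction with side information*, a letter is a pair $x=(z,y)$ with $y\in\{0,1\}$, and the loss is (5). Both the linear machine and the Markovian strategy observe past pairs.

*Theorem 2:* Let $A$ be a rational matrix satisfying Assumption S.

a) Suppose that every eigenvalue of $A$ on the unit circle is a root of unity. Then for every rational machine $E$ with matrix $A$, and every loss satisfying Assumption V,

$$G_k(E)=O\big(k^{-1/2}\ln k\big).$$

b) Otherwise, there is a rational machine $E$ with matrix $A$, for prediction with side information from a finite alphabet, such that

$$G_k(E)=\Theta\big(k^{-1/4}\big).$$

The implied constants depend on the machine and the loss.

The proof appears in the Appendix.

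Part b) applies, for example, to

$$A=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}. \tag{11}$$

For a fixed machine of dimension two, the Markov order needed for accuracy $\epsilon$ can therefore be $\Theta(\epsilon^{-4})$. For any fixed FSM it is $O(\epsilon^{-2})$.

The construction stores $J$ random signs in the state, at $J$ different scales. The sign at the largest scale controls the prediction. An input word of length $m=O(J)$ erases it and exposes the next one. Each sign is used for $m$ steps, with a bias of order $m^{-1/2}$, which is too small for the sign to be learned reliably in that time. If $mJ\ge k$, the inputs that stored the signs have left the Markovian window while half of the signs remain unused. The choice $J\approx\sqrt k$ gives an advantage of order $k^{-1/4}$.

The effect is not confined to the boundary of stability. For each $k$, the same lower bound holds with $(1-\epsilon)A$ in place of $A$, once $\epsilon>0$ is small enough in terms of $k$ (see the Appendix). Hence no bound of order $o(k^{-1/4})$ holds uniformly even over strictly stable machines of dimension two. The effect does require growing precision, since a machine with a fixed word length is an FSM.

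## IV. Binary Prediction

In Theorem 2 b), the letters that steer the state carry no loss. In ordinary binary prediction, every bit is scored. The Markovian predictor may anticipate the steering words, and a direct encoding could then cost the linear machine order $m$ errors for a gain of only $\sqrt m$. Nevertheless, the exponent is unchanged.

*Theorem 3:* For $\mathcal X=\{0,1\}$ and the loss (5), there are a rational machine $E$ satisfying Assumption S and constants $c_1,c_2>0$ such that, for every $k\ge2$,

$$c_1(k\ln k)^{-1/4}\le G_k(E)\le c_2k^{-1/4}. \tag{12}$$

The machine, including its initial state, does not depend on $k$.

The proof appears in the Appendix.

The idea is to announce each steering letter at a random time, determined by fair coin tosses. No predictor can profit from these tosses. The machine holds the announcement until the next tick of a clock, when the letter is delivered and is correctly predicted. The ticks are spaced about $\ln k$ steps apart so that almost every announcement arrives in time. This spacing causes the logarithm in (12), and we do not know whether it can be removed.

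## Appendix

*Proof of Theorem 2 a):* Over $\mathbb Q$, the characteristic polynomial of $A$ is a product of cyclotomic polynomials and a polynomial whose roots lie in the open unit disc. The spectral projection $\Pi$ belonging to the cyclotomic part is therefore rational. That part is monic with integer coefficients, so the matrices $A^j\Pi$, $j\ge0$, have a common denominator. Moreover, $(I-\Pi)s$ is bounded over all reachable states.

Consequently, there are a positive integer $q$ and constants $a>0$ and $0<\rho<1$ such that, for all reachable $s$ and all $j\ge1$,

$$CA^{j-1}\Pi s\in q^{-1}\mathbb Z,\qquad \big|CA^{j-1}(I-\Pi)s\big|\le a\rho^j.$$

Let $\mathcal G_\tau$ consist of the vectors $\big(\operatorname{clip}(CA^{j-1}\Pi s-\tau)\big)_{j\le K}$, with $s$ reachable. Such a vector is determined by the inequalities $CA^{j-1}\Pi s\ge i/q$ with $|i/q-\tau|\le\Omega+3$. There are $O(K\Omega)$ of these, so $\ln Q=O(\ln K)$, uniformly in $\tau$.

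Choose $\alpha>0$ with $(2dH)^{-6d\alpha}>\rho$. For some $j_0$ and all $j\ge j_0$,

$$a\rho^j\le\tfrac12\Delta(\lceil\alpha j\rceil).$$

Let $I_0=\{1,\ldots,j_0-1\}$. Give each later interval the length $\lceil\alpha j\rceil$, where $j$ is its first index, and truncate the last one at $K$. Since $\operatorname{clip}$ is 1-Lipschitz, (7) holds. There are $p=O(\ln K)$ intervals, and Lemma 3 with $w=K$ proves the claim. □

### Steering Words

Suppose that $A$ has an eigenvalue $\lambda$ on the unit circle that is not a root of unity. Let $\chi$ be its minimal polynomial over $\mathbb Q$. Since $1/\lambda=\bar\lambda$ is also a root, the roots of $\chi$ are closed under inversion. By Assumption S they all lie on the unit circle. By Kronecker's theorem, none is an algebraic integer.

The iterates under $A$ of a nonzero rational vector in $\ker\chi(A)$ span a rational invariant subspace with characteristic polynomial $\chi$. Choosing $s_1=0$, and letting $B$ map into this subspace, we may assume that it is the whole space. Then $A$ has no proper nonzero rational invariant subspace. Its eigenvalues are simple and of modulus one, so it preserves some Euclidean norm $\|\cdot\|$.

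Take any rational $C\ne0$, and scale the norm so that $|Cs|\le\|s\|$. The common kernel of $C,CA,\ldots,CA^{d-1}$ is rational and invariant, hence zero. Thus, for some $\kappa\in(0,1]$,

$$\max_{0\le i<d}|CA^is|\ge\kappa\|s\|\quad\text{for all }s. \tag{A.1}$$

We use the recursion $s_{n+1}=As_n+z_n$ with $z_n\in\mathbb Z^d$. The *value* of a word $(z_0,\ldots,z_{m-1})$ is $\sum_iA^{m-1-i}z_i$. A word of length $m$ and value $W$ takes $s$ to $A^ms+W$. Let $e_1$ be the first coordinate vector.

*Lemma 4:* There are a finite set $\mathcal Z\subset\mathbb Z^d$ containing $0$ and $\pm e_1$, and positive integers $a_1,a_2,J_0$ with $d\mid a_1$ and $J_0\ge a_2$, such that the following holds. Let $J\ge J_0$, $N\ge1$, and $m=a_1JN$.

i) There are words $U_1,\ldots,U_J$ of length $m$ over $\{0,\pm e_1\}$, nonzero only at the last position of each successive group of $N$ positions, whose values satisfy

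$$\|W_1\|\le\frac14,\qquad 0<\|W_{j+1}\|\le\frac\kappa4\|W_j\|.$$

ii) Every point of the unit ball is within $\eta=\kappa\|W_J\|/4$ of the value of a word of length $a_2m$ over $\mathcal Z$.

*Proof:* Consider the $2^{a_1J}$ words with letters $0$ or $e_1$ at the permitted positions and zeros elsewhere. Their values are distinct. Otherwise $\phi(A^N)e_1=0$ for a nonzero polynomial $\phi$ with coefficients in $\{0,\pm1\}$. The kernel of $\phi(A^N)$ is rational and invariant, so this would give $\phi(\lambda^N)=0$, making $\lambda$ an algebraic integer.

There is an integer $a_0\ge2$ such that every finite subset of $\mathbb R^d$ splits into at most $a_0$ parts, each with diameter at most $\kappa/4$ times that of the set. Choose a multiple $a_1$ of $d$ with $2^{a_1}\ge a_0^2$. Starting from the set $S_1$ of all these values, pass repeatedly to the most numerous part. This gives

$$S_1\supset S_2\supset\cdots\supset S_{2J},\qquad |S_{2J}|\ge 2^{a_1J}/a_0^{2J-1}\ge2.$$

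For large $J$,

$$\operatorname{diam}S_{J+1}\le4^{-J}a_1J\|e_1\|\le\tfrac14.$$

Let $U_j$ be the difference of two words whose values realize the diameter of $S_{J+j}$. This proves i). If $q$ is a common denominator of $A$, then $W_J$ is a nonzero point of $q^{-m}\mathbb Z^d$. Hence $\ln(1/\eta)=O(m)$.

By i), there are integer polynomials $\phi$ for which $\phi(A)e_1$ is nonzero and arbitrarily small. The vectors $A^ie_1$, $0\le i<d$, form a basis, and $\|\phi(A)A^ie_1\|=\|\phi(A)e_1\|$. We can therefore fix $\phi$, independently of $J$ and $N$, with $0<\|\phi(A)\|\le1/2$. The matrix $\phi(A)$ is invertible, because its kernel is rational and invariant.

The lattice $\phi(A)^r\mathbb Z^d$ has covering radius $O(2^{-r})$. Each of its points is the value of a word over $\mathbb Z^d$ of length $r\deg\phi+1$. Take $r=O(m)$ so that the radius is at most $\eta$, and pad with leading zeros to length $n=a_2m$. The lattice points needed in ii) have norm at most $2$.

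It remains to bound the letters. Let $v_0=0,v_1,\ldots,v_n$ be the states generated by such a word. For $0<i<n$, let $h_i$ be a point of $q\mathbb Z^d$ nearest to $v_i$, and put $h_0=h_n=0$. The states $v_i'=v_i-h_i$ are bounded by a constant and have the same endpoints. They are generated by the letters

$$z_i'=v_{i+1}'-Av_i'=z_i-h_{i+1}+Ah_i.$$

These are integer vectors, bounded independently of $J$ and $N$. This proves ii). □

*Proof of Theorem 2 b):* The upper bound is Theorem 1. For the lower bound we construct a random sequence of pairs $(z_n,y_n)\in\mathcal Z\times\{0,1\}$. The machine's state ignores $y_n$, and it predicts $1\{Cs_n\ge0\}$. We keep $N$ general for later use. Take $J\ge J_0$ even, with $mJ\ge k$.

The sequence consists of *episodes*, each starting from a state of norm at most $\eta$. At the start of an episode, draw independent fair signs $\theta_1,\ldots,\theta_J$, and put

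$$\sigma_j=\sum_{i=j}^J\theta_iA^{-2m(i-j+1)}W_i,\qquad \sigma_{J+1}=0.$$

Since $\|\sigma_1\|\le1/3$ and $\eta\le1/16$, Lemma 4 ii) supplies a *loading* word of length $a_2m$ that brings the state within $\eta$ of $\sigma_1$.

Then come $J$ *rounds*. Round $j$ consists of a *rest* of $m$ zero inputs, followed by the word $-\theta_jU_j$. Because $A$ is an isometry and

$$A^{2m}\sigma_j-\theta_jW_j=\sigma_{j+1},$$

round $j$ starts within $\eta$ of $\sigma_j$, and the episode ends within $\eta$ of zero. Its length is $(2J+a_2)m\le3Jm$.

At step $r$ of the $j$th rest, $0\le r<m$, the state is

$$\theta_jA^{r-2m}W_j+e,\qquad \|e\|\le\sum_{i>j}\|W_i\|+\eta\le\Big(\frac\kappa3+\frac\kappa4\Big)\|W_j\|. \tag{A.2}$$

Call the step *active* if $|CA^{r-2m}W_j|\ge\kappa\|W_j\|$. The active positions are nonrandom, and by (A.1) each rest contains at least $m/d$ of them. At an active step, (A.2) shows that the sign of $Cs_n$ is $\theta_j$ times a nonrandom sign.

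Put $\beta=1/(6\sqrt m)$. At active steps, let $y_n$ equal the machine's prediction with probability $1/2+\beta$. At all other steps, let $y_n$ be a fair bit. All these tosses are independent.

Fix a Markovian predictor of order $k$, and condition on the earlier episodes. At an inactive step, it has the same error probability as the machine. At an active step, its excess error probability is $2\beta$ times the probability that it disagrees with the machine.

Consider an active step in a round $j>J/2$. Since $2m(j-1)\ge k$, the predictor's window lies entirely after the loading word. Its contents depend on $\theta_j$ only through fewer than $m$ labels of the current rest. Each such label contributes at most

$$2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$$

to the divergence between the laws of the window under $\theta_j=1$ and $\theta_j=-1$. By Pinsker's inequality, their total variation distance is at most $\sqrt{8m\beta^2}<1/2$. The predictor therefore disagrees with the machine with probability at least $1/4$. Its expected excess number of errors in the episode is at least

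$$\frac J2\cdot\frac md\cdot\frac\beta2=\frac{J\sqrt m}{24d}. \tag{A.3}$$

There are finitely many binary-valued predictors of order $k$. The strong law for bounded martingale differences, applied episode by episode to each of them, shows that almost every realization satisfies

$$\liminf_{n\to\infty}\big[u(\boldsymbol x^n;\mathcal M_k)-u(\boldsymbol x^n;E)\big]\ge\frac1{72d\sqrt m}.$$

Finally, take $N=1$ and let $J$ be the least even integer not smaller than $\max(J_0,\sqrt k)$. Then $mJ\ge k$ and $m=O(\sqrt k)$. □

For the matrix $(1-\epsilon)A$, let episodes start within $2\eta$ of zero, and choose each loading word from the actual state as if the matrix were $A$. For small enough $\epsilon$, the damped and undamped trajectories differ by at most $\eta$ throughout an episode. The bound in (A.2) becomes $5\kappa\|W_j\|/6$, which is still below $\kappa\|W_j\|$. The rest of the proof is unchanged.

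### Reduction to One Binary Sequence

Call a sequence *admissible* if its generating function is a rational function over $\mathbb Q$ with no poles in the open unit disc. These are exactly the sequences $CA^jv$ with rational data and $A$ satisfying Assumption S. They grow at most polynomially. They are closed under addition, delay, and the insertion of a fixed number of zeros between terms.

A *network* has finitely many binary tracks $x_n^1,\ldots,x_n^\nu$. They are revealed in this order within each frame $n\ge0$, and are zero for $n<0$. Track $i$ has the *score*

$$b_n^i=\gamma^i+\sum_{i'}\sum_{r\ge0}h_r^{i,i'}x_{n-r}^{i'}. \tag{A.4}$$

Here $\gamma^i$ is rational, each $h^{i,i'}$ is admissible, and $h_0^{i,i'}=0$ for $i'\ge i$.

The next lemma interleaves the tracks. The idea of making one time-invariant threshold function act as several gates appears, for finite windows, in [5], [8].

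*Lemma 5:* For every network there are an integer $P$ and a rational machine on $\{0,1\}$, satisfying Assumption S, with the following property. Each frame can be written as $P$ bits, consisting of the track bits in order, later copies of them, and zeros, all at fixed positions. The machine outputs (A.4) at the track bits and predicts every other bit correctly.

*Proof:* Append a copy of each track, with score $x_n^i-1$. The copies are predicted correctly. Replace every dependence of a track on its own past by a dependence on its copy. We may now assume $h^{i,i}=0$, with $\nu$ counting the copies as well.

Let $P=2^{\nu+1}$, and place $x_n^i$ at time $nP+2^i$. The differences $2^i-2^{i'}$, $i\ne i'$, are distinct and nonzero modulo $P$. We may therefore define

$$h_{rP+2^i-2^{i'}}=h_r^{i,i'}$$

whenever the index on the left is positive, and $h_j=0$ otherwise. This sequence is admissible. At time $t=nP+2^i$, the convolution $\sum_{1\le j<t}h_jx_{t-j}$ equals the double sum in (A.4).

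At all times the convolution is bounded by $at^a$ for some integer $a$. Add the sequence that equals $\gamma^i$ at the positions of track $i$, and $-at^a-1$ elsewhere. It is a polynomial on each residue class modulo $P$, hence admissible. Realize the convolution by a block with zero initial state, and the added sequence by a block that ignores the input. Their direct sum is the required machine. □

*Proof of Theorem 3:* The upper bound is Theorem 1. For the lower bound, take the matrix (11), $C=(1,0)$, and the set $\mathcal Z$ of Lemma 4. Apply Lemma 5 to the following network.

In the table, a name denotes the bit of that track in the current frame. The symbol $\#$ counts the ones already revealed on a track, including the current frame if that track comes earlier. Put $p=\#\mathrm{UP}-\#\mathrm{DOWN}$.

| Track, in order | Score |
|---|---|
| $\mathrm{SIZE}$ | $-1$ |
| $\mathrm{TICK}$ | $-p$ |
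| $\mathrm{TOP}$ | $p-\#\mathrm{SIZE}$ |
| $\mathrm{UP}$ | $(\text{previous }\mathrm{UP})+\mathrm{TICK}-\mathrm{TOP}-1$ |
| $\mathrm{DOWN}$ | $-\mathrm{UP}$ |
| $\mathrm{ASK}_\pm$ | $-1$ |
| $\mathrm{DO}_\pm$ | $\mathrm{TICK}+\#\mathrm{ASK}_\pm-\#\mathrm{DO}_\pm-2$ |
| $\mathrm{LOAD}_z$, $z\in\mathcal Z$ | $-1$ |
| $\mathrm{LABEL}$ | $Cs_n$ |

Here $s_0=0$ and $s_{n+1}=As_n+z_n$, where in frame $n$

$$z_n=(\mathrm{DO}_+-\mathrm{DO}_-)e_1+\sum_{z\in\mathcal Z}z\,\mathrm{LOAD}_z.$$

All scores have the form (A.4), and nothing so far depends on $k$.

Let $N$ be even. In the first $N/2$ frames, set $\mathrm{SIZE}=1$ and all other tracks to zero. Afterwards, set $\mathrm{SIZE}=0$, and let $\mathrm{TICK}$, $\mathrm{TOP}$, $\mathrm{UP}$, $\mathrm{DOWN}$, and $\mathrm{DO}_\pm$ equal their predictions. The counter $p$ then climbs from $0$ to $N/2$ and returns, repeatedly. Thus $\mathrm{TICK}=1$ exactly once every $N$ frames.

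Immediately after the first tick, start the episodes from the proof of Theorem 2 b), with one pair $(z_n,y_n)$ per frame. Since $N$ divides $m$, every group of $N$ positions in a steering word ends at a tick. The pairs are written as follows.

- The label $y_n$ is written on $\mathrm{LABEL}$.
- A letter $z$ of a loading word is written as a one on $\mathrm{LOAD}_z$.
- Suppose that a group of a steering word must end with $\pm e_1$. During that group, write independent fair bits on $\mathrm{ASK}_\pm$ until the first one appears. If the first $N-1$ bits are zeros, write a *forced* one in the last frame.

All other $\mathrm{ASK}$ and $\mathrm{LOAD}$ bits are zero. At the tick ending such a group, exactly one request is pending, so $\mathrm{DO}_\pm=1$ delivers the required letter. Hence $s_n$ follows the same trajectory as before.

Fix a Markovian predictor of order $k$ for the resulting binary sequence. Every bit of an episode is of one of four kinds:

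1. a bit that the machine is certain to predict correctly;
2. a fresh fair bit;
3. an active label;
4. a one on a $\mathrm{LOAD}$ track, or a forced one.

The expected excess error of the Markovian predictor is nonnegative on the first two kinds.

For the third kind, (A.3) still applies when $mJ\ge k$. Indeed, a window of $k$ bits reaches back at most $k$ frames. The clock is nonrandom, no requests occur during a rest, and the requests of rounds before $j$ do not depend on $\theta_j$.

The expected number of bits of the fourth kind is at most $a_2m+a_1J^22^{1-N}$. The expected excess per episode, conditionally on earlier episodes, is therefore at least

$$\frac{J\sqrt m}{48}-a_2m-a_1J^22^{1-N}. \tag{A.5}$$

Take $N=2\lceil\log_2J\rceil$, and let $J\ge J_0$ be the least even integer with $a_1J^2N\ge k$. Then $mJ\ge k$ and $m=\Theta(\sqrt{k\ln k})$. The last term of (A.5) is at most $2a_1$, and

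$$\frac{m}{J\sqrt m}=\sqrt{\frac{a_1N}{J}}\to0.$$

For large $k$, (A.5) is thus at least $J\sqrt m/96$. An episode has at most $3JmP$ bits. The same strong-law argument gives

$$G_k(E)\ge\frac1{288P\sqrt m}\ge c_1(k\ln k)^{-1/4}.$$

Since $G_k(E)$ is nonincreasing, a smaller $c_1$ covers all $k\ge2$. □
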